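# On the necessity of vector-valued convexity in optimal control of variational inequalities with pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composition of a $K$-convex solution operator with a convex, $K$-isotone cost is convex. We prove a converse for variational inequalities with a linear coercive operator and pointwise convex constraints. The data are smooth, the controls are distributed and unconstrained, and the state cost is convex and continuous on $L^2$. If the reduced objective is convex for one Tikhonov parameter, or has a unique minimizer for every desired control, then there is a cone $K$ for which the solution operator is $K$-convex and the cost is $K$-isotone on the admissible states. For powers of the Laplacian and translates of a fixed convex set with interior, the smallest such cone is computed. Applications to plates and to systems of membranes are given.

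## 1 Introduction

Contact problems for membranes, plates and elastic bodies are described by variational inequalities (abbr.: VIs) of the form

$$w\in Ay+N_C(y),\tag{VI}$$

where $A$ is an elliptic operator and $C$ confines the state pointwise to convex sets $Q(x)\subseteq\mathbb R^N$. With the solution operator $S:w\mapsto y$, the associated optimal control problem reads

$$\text{minimize}\quad J(u):=g(S(u))+\frac\alpha2\|u-u_d\|_{L^2}^2\quad\text{over }u\in L^2(\Omega;\mathbb R^N).\tag{P}$$

Since $S$ is non-linear, a convex cost $g$ need not give a convex objective $J$. For the scalar obstacle problem, however, $S$ is pointwise convex. This has been used to obtain unique optimal controls under sign conditions [Mig76, BT12] and to prove Newton differentiability [CW23]. Hintermüller and Stengl [HS21] formulate the mechanism in general: $J$ is convex if $S$ is convex and $g$ is convex and isotone with respect to the preorder of some cone $K$. They verify $K$-convexity for T-monotone operators and unilateral constraints in vector lattices.

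We ask whether this mechanism is the only one. Can (P) be convex although no cone explains it, for instance because $\alpha$ is large? For smooth semilinear equations this does happen. For VIs, the closest result known to us is due to Christof and Hafemeyer [CH22]. They show that tracking problems with a non-affine, weakly continuous solution operator have several global solutions for *some* pair of desired state and desired control. This leaves open which costs are affected and what role $\alpha$ plays. Sufficient conditions for uniqueness or global optimality with $u_d=0$ are found in [CW21] and, after discretization, in [ADH20].

We show that there is no other mechanism, provided $A$ is linear and coercive, the data are smooth in the sense of Assumption 1, and $g$ is convex and continuous on $L^2$. Convexity of $J$, unique solvability of (P) for all $u_d$, and the existence of a suitable cone are then equivalent (Theorem 6). In particular, none of them depends on $\alpha>0$. The operator may be a non-symmetric system of any order, and no maximum principle is assumed. The reason is geometric: $C$ is the limit of its supporting cones at smooth points that approach any prescribed admissible state in $L^2$.

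For $A=(-\Delta)^m$ and $Q(x)=\psi(x)+Q$, where $Q\ne\mathbb R^N$ has interior, we then compute the smallest cone for which $S$ is convex (Theorem 10). It is an order cone exactly if $m=1$ and $Q$ is a translated simplicial cone without obtuse dihedral angles, possibly multiplied by a subspace. The same angle condition is known from isotone metric projections [IN86] and from the differentiability of sweeping processes [BC25]. Our test states borrow two ideas: prescribing contact sets, as in [RW19], and dispersing obstacles finely, as in homogenization [CM82].

Section 2 fixes the setting, and Section 3 proves the converse. Section 4 uses the subdifferential of $S$ to find the smallest cone. Section 5 treats tracking problems and the $N$-membrane problem.

## 2 Notation and preliminaries

Let $d,m,N\ge1$ and let $\Omega\subseteq\mathbb R^d$ be non-empty, open and bounded. We set

$$\mathcal D:=C_c^\infty(\Omega;\mathbb R^N),\qquad Y:=H_0^m(\Omega;\mathbb R^N),\qquad U:=L^2(\Omega;\mathbb R^N).$$

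The embeddings $Y\subseteq U\subseteq Y^*$ are dense and compact. For a closed, convex set $M$, the tangent and normal cones at $y$ are $T_M(y)$ and $N_M(y)$. The dual cone is $M^+:=\{p:\langle p,v\rangle\ge0\text{ for all }v\in M\}$, and $M_\infty:=\{z:M+z\subseteq M\}$ is the recession cone.

Let $K\subseteq Y$ be a closed, convex cone. It is an *order cone* if $K\cap(-K)=\{0\}$. A map $S$ is *$K$-convex* if all vectors

$$tS(w_1)+(1-t)S(w_0)-S(tw_1+(1-t)w_0),\qquad t\in[0,1],\tag{1}$$

lie in $K$. A functional $g$ is *$K$-isotone on $M$* if $g(y_0)\le g(y_1)$ whenever $y_0,y_1\in M$ and $y_1-y_0\in K$.

Given closed, convex sets $Q(x)\subseteq\mathbb R^N$, put

$$C_U:=\{y\in U:y(x)\in Q(x)\text{ a.e.}\},\qquad C:=C_U\cap Y.$$

The following is assumed throughout.

**Assumption 1.**

(i) $A:Y\to Y^*$ is linear, bounded and coercive, and $A\mathcal D\subseteq U$.

(ii) There are $a_i,n_i\in C^\infty(\Omega;\mathbb R^N)$, $i\in\mathbb N$, such that for all $x\in\Omega$
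$$Q(x)=\operatorname{cl}\{a_i(x):i\in\mathbb N\}=\{\xi:n_i(x)\cdot(\xi-a_i(x))\ge0\text{ for all }i\}.$$

(iii) There is an element $y^0\in C\cap\mathcal D$.

Part (i) covers coercive systems with smooth coefficients, such as linear elasticity. Part (ii) holds for the interval between two smooth obstacles. It also holds for $Q(x)=\psi(x)+Q$ with $\psi$ smooth and $Q$ non-empty, closed and convex. To see this, take a dense sequence $(\xi_i)$ in $\mathbb R^N$ and set $a_i=\psi+\operatorname{Proj}_Q\xi_i$ and $n_i=\operatorname{Proj}_Q\xi_i-\xi_i$.

For a non-empty, closed, convex $M\subseteq Y$, let $S_M:=(A+N_M)^{-1}:Y^*\to Y$. This map is Lipschitz continuous, and $S=S_C$. We write $M_k\to M$ if each point of $M$ is a strong limit of points $v_k\in M_k$, and weak limits of subsequences of points $v_k\in M_k$ always lie in $M$. Mosco's theorem [Mos69] states that

$$M_k\to M\quad\Longrightarrow\quad S_{M_k}(w)\to S_M(w)\text{ in }Y\text{ for all }w\in Y^*.\tag{2}$$

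The next lemma says that sign conditions can almost be enforced on small, disjoint sets. It is proved in the appendix. We write $v^-:=\max(-v,0)$.

**Lemma 2.** *Let $O_1,\dots,O_r\subseteq\Omega$ be open, let $\mu$ be a Borel measure that is finite on these sets, and let $\varepsilon>0$. There are $\chi_i\in C_c^\infty(O_i;[0,1])$ with pairwise disjoint supports and open sets $O_i'\subseteq\{\chi_i=1\}$ such that $\mu(\operatorname{supp}\chi_i)\le\varepsilon$ and*

$$\|v^-\|_{L^1(O_i)}\le\varepsilon\|v\|_{H^1(O_i)}\quad\text{for all }v\in H^1(O_i)\text{ with }v\ge0\text{ a.e. on }O_i'.\tag{3}$$

## 3 Necessity of vector-valued convexity

Among the cones for which $S$ is convex there is a smallest one.

**Definition 3.** $K_S\subseteq Y$ is the closed, convex cone generated by the vectors (1) with $w_0,w_1\in Y^*$.

Thus $S$ is $K$-convex if and only if $K_S\subseteq K$, and

$$K_S^+=\{p\in Y^*:\langle p,S(\cdot)\rangle\text{ is convex}\}.\tag{4}$$

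### 3.1 Approximation by supporting cones

**Lemma 4.** *The set $C\cap\mathcal D$ is dense in $C_U$.*

*Proof.* Let $y\in C_U$ and $\varepsilon>0$. By Assumption 1(ii), almost all of $\Omega$ splits into measurable sets $E_i$ on which $|y-a_i|<\varepsilon$. Choose finitely many compact sets $F_i\subseteq E_i$ with $\|y-y^0\|_{L^2(\Omega\setminus\bigcup F_i)}<\varepsilon$. Take cut-off functions $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ on $F_i$. Then $y^0+\sum_i\chi_i(a_i-y^0)\in C\cap\mathcal D$. If the supports are close enough to the $F_i$, its distance from $y$ is at most $(2+|\Omega|^{1/2})\varepsilon$. □

**Proposition 5.** *For every $\bar y\in C_U$ there are $y_k\in C\cap\mathcal D$ with*

$$y_k\to\bar y\text{ in }U\qquad\text{and}\qquad C_k:=y_k+T_C(y_k)\to C.$$

*Proof.* Choose $\tilde y_k\in C\cap\mathcal D$ converging to $\bar y$ in $U$, and open sets $\Omega_k\Subset\Omega$ increasing to $\Omega$. Pick $0<\varepsilon_k\le k^{-2}$ such that

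$$\varepsilon_k\|n_i\cdot(v-a_i)\|_{H^1(\Omega_k)}\le\tfrac1k(1+\|v\|_Y)\quad\text{for all }v\in Y,\ i\le k.$$

Apply Lemma 2 with $O_1=\dots=O_k=\Omega_k$, with $\varepsilon=\varepsilon_k$ and with $\mu=\sum_{i\le k}|a_i-\tilde y_k|^2\,\mathrm dx$. Set

$$y_k:=\tilde y_k+\sum_{i\le k}\chi_i(a_i-\tilde y_k)\in C\cap\mathcal D.$$

Then $\|y_k-\tilde y_k\|_U^2\le k\varepsilon_k$, so $y_k\to\bar y$ in $U$.

Convexity gives $C\subseteq C_k$. On $O_i'$ we have $y_k=a_i$. Hence every $v=y_k+t(v'-y_k)$ with $v'\in C$ and $t\ge0$ satisfies $n_i\cdot(v-a_i)\ge0$ a.e. on $O_i'$. By closure this holds for all $v\in C_k$, and (3) yields

$$\|(n_i\cdot(v-a_i))^-\|_{L^1(\Omega_k)}\le\tfrac1k(1+\|v\|_Y)\quad\text{for all }v\in C_k,\ i\le k.$$

If a subsequence of points $v_k\in C_k$ converges weakly in $Y$, then it converges in $U$. Its limit $v$ satisfies $n_i\cdot(v-a_i)\ge0$ a.e. for every $i$, that is, $v\in C$. □

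### 3.2 Characterization of convex reduced objectives

Let $g:U\to\mathbb R$ be convex and continuous. It is locally Lipschitz continuous. Its directional derivative $g'(y;v)$ is jointly upper semi-continuous, being an infimum of difference quotients.

For $y\in C\cap\mathcal D$ we have $Ay\in U$ and $S(Ay+th)=y+tS_{(C-y)/t}(h)$. As $t\searrow0$, the sets $(C-y)/t$ increase to a dense subset of $T_C(y)$. So (2) gives

$$(g\circ S)'(Ay;h)=g'\big(y;S_{T_C(y)}(h)\big)\quad\text{for all }h\in U.\tag{5}$$

**Theorem 6.** *Let Assumption 1 hold, let $g:U\to\mathbb R$ be convex and continuous, and let $\alpha>0$. The following statements are equivalent.*

*(i) There is a closed, convex cone $K\subseteq Y$ such that $S$ is $K$-convex and $g$ agrees on $C$ with a convex, continuous functional that is $K$-isotone on $Y$.*

*(ii) $g$ is $K_S$-isotone on $C$.*

*(iii) $g\circ S$ is convex on $U$.*

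*(iv) Problem (P) has exactly one global solution for every $u_d\in U$.*

*(v) $F:=g\circ S+\frac\alpha2\|\cdot\|_U^2$ is convex on $U$.*

*(vi) $(g\circ S)'(Ay;\cdot)$ is convex on $U$ for every $y\in C\cap\mathcal D$.*

*If $g$ is Gâteaux differentiable, they hold if and only if $g'(y)\in K_S^+$ for all $y\in C_U$.*

*Proof.* (i)⇒(ii): This follows from $K_S\subseteq K$.

(ii)⇒(iii): The points $S(tu_1+(1-t)u_0)$ and $tS(u_1)+(1-t)S(u_0)$ lie in $C$ and are ordered by $K_S$. Apply first the isotonicity and then the convexity of $g$.

(iii)⇒(iv): Since $U$ embeds compactly into $Y^*$, the functional $g\circ S$ is weakly sequentially continuous on $U$. It is bounded below by $-c(1+\|u\|_U)$. So (P) always has solutions, and they stay bounded for bounded $u_d$. Under (iii), $J$ is strictly convex.

(iv)⇒(v): We use a classical argument from the theory of Chebyshev sets, cf. [Kle61, CH22]. By (iv), $F-(s,\cdot)_U$ has a unique minimizer $u(s)$ for each $s\in U$, and $u(s)\in\partial F^*(s)$. Boundedness, weak lower semi-continuity and uniqueness show that $s_k\to s$ implies $u(s_k)\rightharpoonup u(s)$.

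Let $u\in U$. The biconjugate $F^{**}$ is finite, hence continuous, so there is $s\in\partial F^{**}(u)$. Then $u\in\partial F^*(s)$, and monotonicity gives $(u(s+th)-u,h)_U\ge0$ for all $h\in U$ and $t>0$. Letting $t\searrow0$, we find $u=u(s)$. Thus $F$ is touched from below by an affine function at every point, and is convex.

(v)⇒(vi): The directional derivatives of $F$ are convex. They differ from those of $g\circ S$ by linear functions.

(vi)⇒(i): *Step 1: Points of differentiability.* Put $\delta(y,v):=g'(y;v)+g'(y;-v)\ge0$ and

$$G:=\{y\in C_U:\delta(y,v)=0\text{ for all }v\in C_U-C_U\}.$$

We show that $G$ is dense in $C_U$, following the proof of Mazur's theorem [Phe93]. Let $v=v_1-v_0$ with $v_0,v_1\in C_U$, and let $l\in\mathbb N$. The set $\{y\in C_U:\delta(y,v)<1/l\}$ is relatively open. It is also dense: for $y\in C_U$ and $\varepsilon\in(0,1)$, the segment $(1-\varepsilon)y+\varepsilon[v_0,v_1]$ lies in $C_U$, and $\delta(\cdot,v)$ vanishes at almost all of its points. Now let $v$ run through a countable dense subset of $C_U-C_U$. Baire's theorem and the continuity of $\delta(y,\cdot)$ give the claim.

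*Step 2: $\partial g(\bar y)\subseteq K_S^+$ for $\bar y\in G$.* Let $p\in\partial g(\bar y)$. By the definition of $G$, we have $g'(\bar y;v)=(p,v)_U$ for all $v\in C_U-C_U$. Take $y_k$ and $C_k$ from Proposition 5. For $u\in U$ set

$$v_k(u):=S_{C_k}(u)-y_k=S_{T_C(y_k)}(u-Ay_k).$$

By (5) and (vi), the function $u\mapsto g'(y_k;v_k(u))$ is convex. By (2), $v_k(u)$ converges in $U$ to $v:=S(u)-\bar y\in C_U-C_U$. Upper semi-continuity and $\delta\ge0$ give

$$-g'(\bar y;-v)\le\liminf_{k\to\infty} g'(y_k;v_k(u))\le\limsup_{k\to\infty} g'(y_k;v_k(u))\le g'(\bar y;v).$$

Both outer terms equal $(p,S(u)-\bar y)_U$. As a pointwise limit of convex functions, this expression is convex in $u\in U$. By density it is convex on $Y^*$, and (4) gives $p\in K_S^+$.

*Step 3: The isotone extension.* Define

$$\tilde g(y):=\sup\{g(\bar y)+(p,y-\bar y)_U:\bar y\in G,\ p\in\partial g(\bar y)\}.$$

This functional is convex and bounded above by $g$, hence continuous. It agrees with $g$ on $G$, and therefore on $C_U$. By Step 2 it is $K_S$-isotone on $Y$. So (i) holds with $K=K_S$.

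Finally, let $g$ be Gâteaux differentiable. Then $G=C_U$, and Step 2 shows that the gradient condition is necessary. Conversely, it implies (ii) by the subgradient inequality. □

By (vi), no Gâteaux differentiable control cost can make a non-convex $g\circ S$ convex. For bounded constraint sets only trivial costs remain.

**Corollary 7.** *In the setting of Theorem 6, let the sets $Q(x)$ be uniformly bounded and let $g$ be non-constant on $C$. Then for every $\alpha>0$ there is $u_d\in U$ for which (P) has more than one global solution.*

*Proof.* Otherwise (vi) holds. The functions $(p,S(\cdot))_U$ from Step 2 are then convex and bounded on $Y^*$, hence constant. Since $S(Y^*)=C$, the functional $\tilde g$ is constant on $C$, and so is $g$. □

Theorem 6 has no counterpart for smooth equations. Consider $-y''+\arctan y=u$ in $H_0^1(0,1)$ and $g(y)=\int y\,\mathrm dx$. The second derivative of the reduced cost in direction $h$ is $2\int zy(1+y^2)^{-2}v^2\,\mathrm dx$. Here the adjoint state $z$ is positive and uniformly bounded, and the linearized state satisfies $\|v\|_{L^2}\le\|h\|_{L^2}$. Hence (iii) fails, whereas (v) holds for large $\alpha$.

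## 4 Subdifferential and smallest cone of the solution operator

Following [HS21], we write $D^*S(w)(p):=\partial\langle p,S(\cdot)\rangle(w)\subseteq Y$ for $p\in K_S^+$. Since $S$ is Lipschitz continuous, these sets are non-empty and bounded uniformly in $w$. The formula of [HS21, Theorem 13] persists without any lattice structure.

**Lemma 8.** *For $p\in K_S^+$ and $y=S(w)$,*

$$D^*S(w)(p)=\{z\in C_\infty:\langle Ay-w,z\rangle=0,\ A^*z-p\in N_C(y)\}.$$

*Proof.* The graph of $S$ consists of the pairs $(Av+\eta,v)$ with $v\in C$ and $\eta\in N_C(v)$. So $z$ is a subgradient if and only if, for all such $v$ and $\eta$,

$$\langle p-A^*z,v-y\rangle\ge\langle Ay-w,z\rangle+\langle\eta,z\rangle.$$

The three stated conditions imply this. Conversely, scaling $\eta$ gives $\langle\eta,z\rangle\le0$ for all normals $\eta$. As $C$ is the intersection of its supporting half-spaces, $z\in C_\infty$. The normal $\eta=w-Ay$ gives $\langle Ay-w,z\rangle\ge0$, and the choice $v=y$, $\eta=0$ gives the reverse inequality. Taking $\eta=0$ and arbitrary $v$ yields the last condition. □

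From now on we work in a more specific setting.

**Assumption 9.** $A=(-\Delta)^m$ acts componentwise, and $Q(x)=\psi(x)+Q$. Here $\psi\in C^\infty(\Omega;\mathbb R^N)$, and $Q\subsetneq\mathbb R^N$ is closed and convex with non-empty interior. As before, $C\cap\mathcal D\ne\emptyset$.

Let $\mathcal N$ be the set of unit vectors $\nu$ such that $T_Q(\xi)=\{v:\nu\cdot v\ge0\}$ for some $\xi\in Q$, and put $\beta_\nu:=\min_{\xi\in Q}\nu\cdot\xi$. By [Roc70, Theorem 18.8],

$$Q=\{\xi:\nu\cdot\xi\ge\beta_\nu\text{ for all }\nu\in\mathcal N\}.\tag{6}$$

Join two elements of $\mathcal N$ by an edge if they are not orthogonal. We call a connected component of this graph *simple* if it is linearly independent and $\nu\cdot\nu'\le0$ for any two distinct elements. For $m=1$, let $\mathcal N_0$ be the union of the simple components. For $m\ge2$, let $\mathcal N_0:=\emptyset$. Distinct components are orthogonal, so $\mathcal N_0$ is linearly independent. Define the closed, convex cone

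$$\Gamma:=\operatorname{cone}(\mathcal N_0)+\operatorname{span}(\mathcal N\setminus\mathcal N_0)\subseteq\mathbb R^N.$$

**Theorem 10.** *Under Assumption 9,*

$$K_S=\{v\in Y:v(x)\in\Gamma\text{ a.e.}\}.$$

*In particular, $S$ is $K$-convex for some order cone $K\subseteq Y$ if and only if $m=1$ and*

$$Q=\{\xi:\nu_i\cdot\xi\ge\beta_i,\ i=1,\dots,r\}\tag{7}$$

*with linearly independent unit vectors satisfying $\nu_i\cdot\nu_j\le0$ for $i\ne j$.*

The proof occupies the next three subsections. In the first two, $p\in K_S^+$ is fixed. Its components $p_\nu$ are defined by $\langle p_\nu,\varphi\rangle:=\langle p,\varphi\nu\rangle$.

### 4.1 Adjoint states with prescribed contact sets

A *configuration* $\mathcal F$ is a finite family of pairs $(\nu_i,O_i)$ with $\nu_i\in\mathcal N$ and $O_i\subseteq\Omega$ open. The sets may overlap. We put

$$T_{\mathcal F}:=\{v\in Y:\nu_i\cdot v\ge0\text{ a.e. on }O_i\text{ for all }i\},\qquad L_{\mathcal F}:=T_{\mathcal F}\cap(-T_{\mathcal F}).$$

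Let $z_{\mathcal F}:=S_{L_{\mathcal F}}(p)$. This is the unique element of $L_{\mathcal F}$ for which $p-Az_{\mathcal F}$ vanishes on $L_{\mathcal F}$.

**Lemma 11.** *For every configuration, $p-Az_{\mathcal F}\in T_{\mathcal F}^+$.*

*Proof.* Take $\xi_0\in\operatorname{int}Q$ and a locally finite partition of unity $(\varphi_j)\subseteq C_c^\infty(\Omega)$. For sufficiently small $c_j\in(0,1)$, the series

$$\tilde y:=y^0+\sum_jc_j\varphi_j(\psi+\xi_0-y^0)$$

converges in $Y$. The function $\tilde y-\psi$ is smooth with values in $\operatorname{int}Q$. Choose $\xi_i\in Q$ with $T_Q(\xi_i)=\{v:\nu_i\cdot v\ge0\}$. Apply Lemma 2 to the sets $O_i$ with $\mu=0$ and $\varepsilon=1/k$, and set

$$y_k:=\tilde y+\sum_i\chi_i(\psi+\xi_i-\tilde y)\in C.$$

Then $y_k-\psi$ equals $\xi_i$ on the compact set $E_i:=\{\chi_i=1\}\subseteq O_i$, and it lies in $\operatorname{int}Q$ outside these sets.

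We claim that $T_{\mathcal F}\subseteq T_C(y_k)$. First let $v\in\mathcal D$ satisfy $\nu_i\cdot v>0$ on each $E_i$. For every $x\in\Omega$ there is $t>0$ with $(y_k+tv-\psi)(x)\in\operatorname{int}Q$, and the same $t$ works near $x$. Compactness of $\operatorname{supp}v$ and convexity give $y_k+tv\in C$ for small $t$.

A general $v\in T_{\mathcal F}$ is the limit in $Y$ of

$$\zeta(\rho_j*v)+(1-\zeta)v_j+\tfrac1j\sum_i\chi_i\nu_i.$$

Here $\rho_j$ are standard mollifiers, $v_j\in\mathcal D$ tends to $v$, and $\zeta\in C_c^\infty(\Omega)$ equals one on $\bigcup E_i$. For large $j$ these functions are of the kind just treated. This proves the claim.

Now let $w_k:=Ay_k-\sum_i\mathbb 1_{O_i'}\nu_i$, so that $S(w_k)=y_k$. Pick $z_k\in D^*S(w_k)(p)$. By Lemma 8 and the claim, $p-Az_k\in T_{\mathcal F}^+$. Moreover, $z_k\in C_\infty$ implies $\nu_i\cdot z_k\ge0$. The relation $\langle Ay_k-w_k,z_k\rangle=0$ therefore gives $\nu_i\cdot z_k=0$ a.e. on $O_i'$.

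The sequence $(z_k)$ is bounded. By (3), a weak limit $z$ of a subsequence lies in $L_{\mathcal F}$. It also satisfies $p-Az\in T_{\mathcal F}^+$, whence $z=z_{\mathcal F}$. □

If $\mathcal F$ contains the pair $(\nu,\Omega)$, then $\nu\cdot z_{\mathcal F}=0$, and so

$$\langle p-Az_{\mathcal F},\varphi\nu\rangle=\langle p_\nu,\varphi\rangle\quad\text{for all }\varphi\in H_0^m(\Omega).\tag{8}$$

For $\mathcal F=\{(\nu,\Omega)\}$, Lemma 11 now shows that

$$\langle p_\nu,\varphi\rangle\ge0\quad\text{for all }\nu\in\mathcal N,\ 0\le\varphi\in H_0^m(\Omega).\tag{9}$$

In particular, each $p_\nu$ is a non-negative Radon measure.

### 4.2 Obstructions to convexity

**Lemma 12.** *If $m\ge2$, then $p_\nu=0$ for all $\nu\in\mathcal N$.*

*Proof.* Take balls $B_R\Subset B_{R'}\Subset\Omega$ with common centre $x_0$. Let $O:=B_{R'}\setminus\operatorname{cl}B_R$ and $\mathcal F:=\{(\nu,O)\}$. Choose $\zeta\in C_c^\infty(B_{R'};[0,1])$ equal to one near $\operatorname{cl}B_R$, and put

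$$\varphi(x):=\zeta(x)\,(|x-x_0|^2-R^2).$$

Then $\varphi\nu\in T_{\mathcal F}$. Since $m\ge2$, the function $(-\Delta)^m\varphi$ is supported in $O$, where $\nu\cdot z_{\mathcal F}=0$. Lemma 11 thus gives $\int\varphi\,\mathrm dp_\nu\ge0$, and so

$$\int_{B_R}(R^2-|x-x_0|^2)\,\mathrm dp_\nu\le(R'^2-R^2)\,p_\nu(B_{R'}).$$

Letting $R'\searrow R$ yields $p_\nu(B_R)=0$. □

**Lemma 13.** *Let $m=1$, and suppose that a component of $\mathcal N$ contains distinct vectors $\nu,\nu'$ with $c:=\nu\cdot\nu'>0$. Then $p_\eta=0$ for every $\eta$ in this component.*

*Proof.* A *$\nu$-configuration* is one of the form $(\nu,\Omega),(\nu_1,O_1),\dots,(\nu_r,O_r)$ with $r\ge0$. An open ball $B$ is *free* for it if $\operatorname{cl}B\subseteq\Omega\setminus\bigcup_i\operatorname{cl}O_i$. For such a ball, let $\zeta_B\in C_c^\infty(\Omega)$ equal one on $B$ and zero on all $O_i$.

Let $V_\nu\subseteq\nu^\perp$ be the smallest subspace of $\mathbb R^N$ such that $z_{\mathcal F}(x)\in V_\nu$ a.e. for every $\nu$-configuration $\mathcal F$. Let $\pi_\nu$ be the orthogonal projection onto $\nu^\perp$.

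*Step 1: If $\eta\cdot z_{\mathcal F}=0$ on all free balls of all $\nu$-configurations, then $\eta\perp V_\nu$.* Given $\mathcal F$, apply Lemma 2 to $O_1,\dots,O_r$ with the Lebesgue measure and $\varepsilon=1/k$. Replacing each $O_i$ by $O_i'$ gives a $\nu$-configuration $\mathcal F_k$. We have $L_{\mathcal F}\subseteq L_{\mathcal F_k}$, and (3) shows $L_{\mathcal F_k}\to L_{\mathcal F}$. Hence $z_{\mathcal F_k}\to z_{\mathcal F}$ by (2). The function $\eta\cdot z_{\mathcal F_k}$ vanishes outside a set of measure at most $r/k$. Therefore $\eta\cdot z_{\mathcal F}=0$.

*Step 2: $\nu'\perp V_\nu$.* Let $B$ be free for $\mathcal F$. Lemma 2, applied to $B$ with $\mu=p_\nu$ and $\varepsilon=1/k$, provides a function $\chi_k$ and an open set $B_k\subseteq B$. Put $\mathcal F_k:=\mathcal F\cup\{(\nu',B_k)\}$. The bounded sequence $(z_{\mathcal F_k})$ has a subsequence converging weakly to some $z\in L_{\mathcal F}$. By (3), $\nu'\cdot z=0$ on $B$.

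Let $v\in L_{\mathcal F}$ with $M:=\|v\|_{L^\infty(B)}<\infty$. Then $\pm v+\frac Mc\chi_k\nu\in T_{\mathcal F_k}$. Lemma 11 and (8) give

$$|\langle p-Az_{\mathcal F_k},v\rangle|\le\frac Mc\int\chi_k\,\mathrm dp_\nu\le\frac M{ck}.$$

Hence $\langle p-Az,v\rangle=0$. Such $v$ are dense in $L_{\mathcal F}$, as the approximation $(1-\zeta_B)v+\zeta_B(\rho_j*v)$ shows. So $z=z_{\mathcal F}$, and Step 1 applies.

*Step 3: Every $\eta\in\mathcal N$ satisfies $\pi_\nu\eta\in V_\nu$ or $\eta\perp V_\nu$.* Suppose $\pi_\nu\eta\notin V_\nu$. Then there is $e\in\nu^\perp\cap V_\nu^\perp$ with $e\cdot\eta=1$. Let $B$ be free for $\mathcal F$, and put $\mathcal F':=\mathcal F\cup\{(\eta,B)\}$, $z:=z_{\mathcal F}$ and $z':=z_{\mathcal F'}$.

In the inner product $\langle A\cdot,\cdot\rangle$, the difference $z-z'$ is orthogonal to $L_{\mathcal F'}$. This space contains $z'$ and $z-\zeta_B(\eta\cdot z)e$. The difference is also orthogonal to $\zeta_B(\eta\cdot z)e$, because it takes values in $V_\nu$ and $e\perp V_\nu$. Thus it is orthogonal to itself, and $z=z'$. So $\eta\cdot z=0$ on $B$, and Step 1 applies.

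*Step 4: Conclusion.* The preceding steps also hold with $\nu$ and $\nu'$ exchanged. Put $W:=V_\nu\cap V_{\nu'}$. For $\xi\in\mathbb R^N$ we claim that

$$\pi_\nu\xi\in V_\nu\ \text{ and }\ \pi_{\nu'}\xi\in V_{\nu'}\quad\Longrightarrow\quad\xi\in W.\tag{10}$$

Indeed, by Step 2 such a vector is orthogonal to $\nu'-c\nu$ and to $\nu-c\nu'$. Since $0<c<1$, it is orthogonal to $\nu$ and $\nu'$. Hence $\xi=\pi_\nu\xi=\pi_{\nu'}\xi\in W$.

Let $q:=A^{-1}p$. We have $z_{\{(\nu,\Omega)\}}=\pi_\nu q$, and likewise for $\nu'$. By (10), $q$ takes values in $W$. By Step 3 and (10), every $\eta\in\mathcal N$ lies in $W$ or in $W^\perp$. As $\nu\in W^\perp$, its whole component lies in $W^\perp$. For $\eta$ in this component we get $\eta\cdot q=0$, and thus $p_\eta=0$. □

### 4.3 Identification of the cone

*Proof of Theorem 10.* Write $K_\Gamma:=\{v\in Y:v(x)\in\Gamma\text{ a.e.}\}$.

*Step 1: $K_\Gamma\subseteq K_S$.* By the bipolar theorem it suffices to show that every $p\in K_S^+$ is non-negative on $K_\Gamma$. In view of (9), we only need $p_\nu=0$ for $\nu\in\mathcal N\setminus\mathcal N_0$.

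Lemmas 12 and 13 leave one case: a linearly dependent component whose distinct elements have non-positive inner products. Write a non-trivial relation as $\sum_{I}c_\nu\nu=\sum_{I'}c_\nu\nu$, with positive coefficients and disjoint finite sets $I\ne\emptyset$ and $I'$. The inner product of the two sides is non-positive, so both sides vanish.

For $\eta$ in the component but not in $I$, the sum $\sum_Ic_\nu\,\nu\cdot\eta=0$ has only non-positive terms. Hence $\eta\perp I$. By connectedness, $I$ is the whole component. Now $\sum_Ic_\nu p_\nu=0$ and (9) give $p_\nu=0$ for all $\nu\in I$.

*Step 2: $S$ is $K_\Gamma$-convex.* By (6), the VI splits into three independent problems along the orthogonal decomposition

$$\mathbb R^N=\operatorname{span}\mathcal N_0\oplus\operatorname{span}(\mathcal N\setminus\mathcal N_0)\oplus\mathcal N^\perp.$$

The third problem is linear, and $\Gamma$ contains the second summand. We may therefore assume that $m=1$ and that $\mathcal N=\mathcal N_0=\{\nu_1,\dots,\nu_N\}$ is a basis. With $b_i:=\beta_{\nu_i}+\nu_i\cdot\psi$, let

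$$P_i(x,\xi):=\xi+\max(b_i(x)-\nu_i\cdot\xi,0)\,\nu_i$$

be the projection onto the $i$-th half-space. In $\xi$ it is non-expansive and $\Gamma$-convex. It also preserves the order induced by $\Gamma$. Indeed, its derivative in direction $\nu_j$ is $\nu_j$ or $\nu_j-(\nu_i\cdot\nu_j)\nu_i$, and both vectors lie in $\Gamma$. Since $P_i$ fixes $y^0$, it maps $U$ into $U$.

For $\gamma>0$, the penalized equation $-\Delta y+\gamma\sum_i(y-P_i(\cdot,y))=w$ is equivalent to

$$y=(-\Delta+N\gamma)^{-1}\Big(w+\gamma\sum_iP_i(\cdot,y)\Big).$$

By Poincaré's inequality, the right-hand side is a strict contraction in $y\in U$. The resolvent is linear and preserves the pointwise $\Gamma$-order, by the scalar maximum principle in the basis $(\nu_i)$. By induction, the iterates starting from zero are pointwise $\Gamma$-convex functions of $w$. The same then holds for the fixed point. As $\gamma\to\infty$, the solutions of this quadratic penalty method converge to $S(w)$. Hence $K_S\subseteq K_\Gamma$.

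Finally, $K_\Gamma$ is contained in an order cone if and only if $\mathcal N=\mathcal N_0$. By (6), this means that $m=1$ and $Q$ has the form (7). □

For the clamped plate above an obstacle ($m=2$, $N=1$, $Q=[0,\infty)$) we obtain $K_S=Y$. By Theorem 6, a convex cost that is continuous on $L^2$ gives a convex problem only if it is constant on $C$.

This example also shows that continuity of $g$ on $Y$ would not suffice in Theorem 6. For $\psi=0$ and the energy $g(y)=\frac12\langle Ay,y\rangle$, the function

$$g(S(w))=\max_{v\in C}\big(\langle w,v\rangle-g(v)\big)$$

is convex, although $g$ is not constant on $C$.

## 5 Convex optimal control problems of tracking type

Combining both theorems decides convexity for each individual desired state.

**Corollary 14.** *Let Assumption 9 hold, let $\alpha>0$, and let $g(y)=\frac12\|y-y_d\|_U^2$ with $y_d\in U$. Then $J$ is convex if and only if $m=1$, the set $Q$ has the form (7) with normals as in Theorem 10, and*

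$$\nu_i\cdot(y_d-\psi)\le\beta_i\quad\text{a.e. for }i=1,\dots,r.$$

*In every other case, (P) has more than one global solution for some $u_d\in U$.*

*Proof.* By Theorem 6, convexity means $y-y_d\in K_S^+$ for all $y\in C_U$. For any $\xi\in Q$, we may take $y=\psi+\xi$ on a compact set and $y=y^0$ elsewhere. By Theorem 10, the condition therefore reads

$$\nu\cdot(\psi+\xi-y_d)\ge0\quad\text{a.e., for all }\xi\in Q\text{ and }\nu\in\mathcal N,$$

with equality if $\nu\notin\mathcal N_0$. Equality for all $\xi$ is impossible because $Q$ has interior. Thus $\mathcal N=\mathcal N_0$, and minimizing over $\xi$ gives the stated inequalities. The last assertion is Theorem 6(iv). □

For the classical obstacle problem, the familiar sufficient condition $y_d\le\psi$ is thus also necessary, however large $\alpha$ is.

### 5.1 Application to the N-membrane problem

Let $m=1$, $N\ge2$, $\psi=0$ and $Q=\{\xi_1\ge\dots\ge\xi_N\}$. This models $N$ membranes that cannot cross each other [RSU08, SY19]. The normals $(e_i-e_{i+1})/\sqrt2$ form a simple component, and

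$$\Gamma=\{\xi:\xi_1+\dots+\xi_l\ge0\text{ for }l<N,\ \ \xi_1+\dots+\xi_N=0\}.$$

On $Q$, this cone induces the majorization order. By Theorem 10, the sum of the $l$ highest membranes is a pointwise convex function of the forces, although the inner membranes are constrained from both sides.

By Corollary 14, the tracking problem is convex exactly if

$$y_{d,1}\le y_{d,2}\le\dots\le y_{d,N}\quad\text{a.e.}\tag{11}$$

This includes an arbitrary common target for all membranes.

Under (11), we may also restrict the controls to any non-empty, closed, convex set $U_{\rm ad}\subseteq U$. Let $y=S(u)$. The convex functions $g\circ S$ and $(y-y_d,S(\cdot))_U$ differ by a constant and a term of order $\|\cdot-u\|_U^2$, so they have the same subdifferential at $u$. Lemma 8 and the sum and chain rules of convex analysis now show that $u$ is the unique global solution if and only if there are $y,z\in C$ and $\sigma,\lambda\in C^+$ with

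$$\begin{aligned}-\Delta y&=u+\sigma,&\qquad u&=\operatorname{Proj}_{U_{\rm ad}}(u_d-z/\alpha),\\-\Delta z&=y-y_d-\lambda,&\qquad 0&=\langle\sigma,y\rangle=\langle\sigma,z\rangle=\langle\lambda,y\rangle.\end{aligned}$$

## 6 Conclusion

Under Assumption 1, and for convex state costs that are continuous on $L^2$, every convex problem (P) arises from a $K$-convex solution operator and a $K$-isotone cost. Under Assumption 9, the relevant cone can be read off from the normals of $Q$. The necessity proof uses distributed controls without an a priori bound. It makes no assertion about convexity on a bounded set of controls, or about controls acting on a subdomain.

## A Appendix

*Proof of Lemma 2.* Choose $M\in\mathbb N$ with $M^d\ge2r$ and $2\mu(O_i)\le\varepsilon M^d$ for all $i$. Consider a grid of open cubes of side $h$. Let $\mathcal P_i$ be the finite family of those cubes whose closure lies in $O_i$.

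Divide each $P\in\bigcup_i\mathcal P_i$ into $M^d$ congruent open subcubes, and let $P_1,\dots,P_r$ be $r$ of them with the smallest measures. Then

$$\mu(P_i)\le\frac{\mu(P)}{M^d-r+1}\le\frac{2\mu(P)}{M^d}.$$

Let $O_i'$ be the union, over $P\in\mathcal P_i$, of the open cubes concentric with $P_i$ and of half its side length. Choose a cut-off function $\chi_i$ equal to one on $O_i'$ and supported in $\bigcup_{P\in\mathcal P_i}P_i$. The supports are pairwise disjoint, and $\mu(\operatorname{supp}\chi_i)\le\varepsilon$.

If $v\ge0$ on $O_i'$, then $v^-$ vanishes on the fraction $(2M)^{-d}$ of each $P\in\mathcal P_i$. Poincaré's inequality gives $\|v^-\|_{L^2(P)}\le ch\|\nabla v\|_{L^2(P)}$ with $c=c(d,M)$. Therefore

$$\|v^-\|_{L^1(O_i)}\le\Big(ch|\Omega|^{1/2}+\big|O_i\setminus\textstyle\bigcup\mathcal P_i\big|^{1/2}\Big)\|v\|_{H^1(O_i)}.$$

The bracket tends to zero with $h$. □

## References

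[ADH20] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for optimal control of the obstacle problem. *ESAIM Control Optim. Calc. Var.*, 26:64, 2020.

[BC25] M. Brokate and C. Christof. Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. arXiv:2503.17740, 2025.

[BT12] M. Boukrouche and D. A. Tarzia. Convergence of distributed optimal control problems governed by elliptic variational inequalities. *Comput. Optim. Appl.*, 53, 2012. arXiv:1309.4876.

[CH22] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields*, 12, 2022. arXiv:2007.08250.

[CM82] D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar II*. Pitman, 1982.

[CW21] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization*, 70, 2021. arXiv:1906.09065.

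[CW23] C. Christof and G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. *SIAM J. Control Optim.*, 61, 2023. arXiv:2112.12018.

[HS21] M. Hintermüller and S.-M. Stengl. Vector-valued convexity of solution operators with application to optimal control problems. WIAS Preprint 2759, 2020, revised 2021.

[IN86] G. Isac and A. B. Németh. Monotonicity of metric projections onto positive cones of ordered Euclidean spaces. *Arch. Math.*, 46:568–576, 1986.

[Kle61] V. Klee. Convexity of Chebyshev sets. *Math. Ann.*, 142:292–304, 1961.

[Mig76] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[Mos69] U. Mosco. Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.*, 3:510–585, 1969.

[Phe93] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*. Springer, second edition, 1993.

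[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[RSU08] J. F. Rodrigues, L. Santos, and J. M. Urbano. The nonlinear N-membranes evolution problem. arXiv:0812.1646, 2008.

[RW19] A.-T. Rauls and G. Wachsmuth. Generalized derivatives for the solution operator of the obstacle problem. *Set-Valued Var. Anal.*, 2019. arXiv:1806.05052.

[SY19] O. Savin and H. Yu. On the multiple membranes problem. *J. Funct. Anal.*, 277, 2019. arXiv:1801.05523.
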